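# WHEN IS BAYESIAN SOCIAL LEARNING SIMPLE?

Claude

*Autonomous unpublished manuscript*

This paper identifies the social networks on which Bayesian learning is simple. Agents on a commonly known, strongly connected network receive conditionally independent signals in every period and observe their neighbors' beliefs. Molavi, Tahbaz-Salehi, and Jadbabaie (2018) showed that updating is log-linear if every agent directly observes anyone who can reach her by two independent paths. We prove that this condition is the exact boundary. On every network that violates it, there are stationary signal structures under which Bayesian updating loses information, is not log-linear, depends on other agents' signal distributions, or moves against a neighbor's latest report. On every such network, held fixed, approximating a posterior is NP-hard when signals are lists of coin flips. For undirected networks, the same condition decides whether bounded recall is compatible with rationality. If it holds, a fixed window of observations suffices for all signal structures. If it fails, then for every $m$, some stationary signal structure has two histories that agree over the last $m$ periods and leave an agent nearly certain of opposite conclusions.

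KEYWORDS: Social networks, Bayesian learning, imperfect recall, computational complexity.

## 1. INTRODUCTION

THE CASE FOR NON-BAYESIAN MODELS of social learning rests on the claim that Bayesian inference in a network asks too much. An agent must know how everyone's information is generated, remember what her neighbors said long ago, and solve a hard inference problem. This claim motivates the literature that builds on DeGroot (1974), including the theory of imperfect recall of Molavi, Tahbaz-Salehi, and Jadbabaie (2018), henceforth MTJ.

The claim is not true of every network. Call a network *transparent* if agent $i$ observes agent $k$ whenever two vertex-independent paths lead from $k$ to $i$. MTJ's Theorem 3 shows that Bayesian agents on a transparent network follow a log-linear rule that does not depend on the signal structure. That result leaves open how large the tractable class is. Other networks might admit simple rules of another kind. Ease of computation, short memory, and good behavioral properties might also hold on different classes.

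We show that these properties share one boundary. The positive statements below hold for all signal structures. The negative ones use signals that are i.i.d. over time, conditional on the state.

Our first result concerns the form of the learning rule. Each of the following properties holds for all signal structures if and only if the network is transparent: no information is lost in transmission; the rule is independent of the signal structure; it is log-linear; it is increasing in neighbors' latest reports; and, with at least three states, it satisfies independence of irrelevant alternatives.

Our second result concerns recall. On a transparent network, a Bayesian agent needs only a bounded window of reports and of her own signals. On every other *undirected* network, no window is long enough for all signal structures, even approximately. Two histories can agree for an arbitrarily long time, including in the agent's own beliefs, and then lead her to opposite near-certain conclusions. We do not settle the recall question for directed networks that are not transparent.

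Our third result concerns computation when each signal is a list of independent coin flips. Posteriors on a transparent network can be computed in polynomial time. On any other fixed network, it is NP-hard to tell whether a certain agent's posterior is close to zero or close to one. With more general signals and a standard cryptographic assumption, computational errors also occur with probability bounded away from zero.

That two paths can confound information is familiar from the four-agent diamond (Eyster and Rabin (2014), Dasaratha and He (2019)). The difficulty is that here the network is given. Its other agents cannot be removed, and their reports may undo the confounding or add to it. We locate the earliest date at which confounding can occur anywhere and show that it always takes the same form. For the result on recall, we chain such episodes so that each can stay hidden only if the previous one took place.

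The closest work, besides MTJ, is as follows. Krishnamurthy and Hamdi (2013) and Stolarczyk et al. (2018) give algebraic conditions for lossless linear aggregation on acyclic graphs. Li and Tan (2020) show that agents who treat their neighborhood as the whole society learn efficiently on trees of cliques, which are the undirected transparent networks. Our negative results concern fully rational agents who know the network. Hązła et al. (2021) prove that Bayesian opinion exchange is computationally hard on networks constructed from the problem instance. We borrow their idea of making an exact cover compete with a default explanation, but obtain hardness on each fixed non-transparent network. Mossel, Olsman, and Tamuz (2016) obtain tractability on general networks by restricting signals to be Gaussian.

Section 2 presents the model. Sections 3, 4, and 5 treat learning rules, recall, and computation. All proofs are in the Appendix.

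## 2. SETUP

There are $n\ge2$ agents. A state $\theta$ is drawn uniformly from $\Theta=\{0,1,\dots,K-1\}$, where $K\ge2$. At each date $t\ge1$, agent $i$ observes a signal $\omega_{it}$ with full-support distribution $\ell^\theta_{it}$ on a finite set. Signals are conditionally independent across agents and dates. We call $(\ell^\theta_{it})_\theta$ an *experiment* and the collection of experiments a *signal structure*. The structure is *stationary* if each agent's experiment is the same at all dates.

Let $N_i$ consist of $i$ and the agents she observes. The network has an edge from $j$ to $i$ if $j\in N_i$, and it is strongly connected. It is *undirected* if observation is mutual. We write $d(i,j)$ for the length of a shortest path from $j$ to $i$, and $D$ for the diameter.

### 2.1. *Bayesian Learning*

The network, the signal structure, and rationality are common knowledge. Agent $i$'s belief, or *report*, at date $t$ is

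$$\mu_{it}(\theta)=\mathbb P\big(\theta\mid \omega_{i1},\dots,\omega_{it},\ \mu_i^{t-1}\big),\qquad \mu_i^{t}=(\mu_{js})_{j\in N_i,\,s\le t}.$$

Her *interim belief* at date $t$ omits $\omega_{it}$ from the conditioning.

We call a pair $(j,t)$ a *site*. The signals that can have reached $j$ by date $t$ are those at the sites of her *cone*,

$$C(j,t)=\{(k,s):1\le s\le t-d(j,k)\}.$$

A belief is *lossless* if it equals the posterior given all signals in the cone.

As in MTJ, a *social learning rule* $f_{it}$ maps a history $\mu_i^t$ to an interim belief for date $t+1$. Rules *generate* Bayesian beliefs if they return the Bayesian interim belief after every history of positive probability. We use three properties from MTJ.

- A rule is *log-linear* if its log-odds between two states are a linear combination of the reported log-odds between those states, with weights that do not depend on the states or the history.
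- It is *monotone* if its belief in $\theta$ rises when one latest report $\mu_{jt}$ rises on $\theta$ and weakly falls on every other state, all else equal.
- It satisfies *independence of irrelevant alternatives* (IIA) if its belief conditional on a set of states depends only on the reports conditional on that set.

### 2.2. *Transparent Networks*

Two paths are vertex independent if they share only their endpoints. The following is Assumption 1 of MTJ.

DEFINITION 1: The network is *transparent* if $k\in N_i$ whenever there are two vertex-independent paths from $k$ to $i$.

An undirected network is transparent exactly when each of its biconnected components is a clique. Two strangers with two common friends are enough to violate the condition.

Our proofs use a reformulation in terms of travel times. The terminology adapts that of Dress and Scharlau (1987).

DEFINITION 2: An agent $a\in N_i$ is a *gate* for $(i,k)$ if no shortest path from $k$ to $a$ contains another member of $N_i$.

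PROPOSITION 1: *The network is transparent if and only if every pair $(i,k)$ has exactly one gate.*

## 3. LEARNING RULES

THEOREM 1: *The following statements are equivalent.*

(a) *The network is transparent.*

(b) *Under every signal structure, all Bayesian beliefs are lossless.*

(c) *One collection of rules generates Bayesian beliefs under every signal structure.*

(d) *Under every signal structure, Bayesian beliefs are generated by log-linear rules.*

(e) *Under every signal structure, Bayesian beliefs are generated by monotone rules.*

*If $K\ge3$, they are also equivalent to:*

(f) *Under every signal structure, Bayesian beliefs are generated by rules satisfying IIA.*

*The rules in (d)–(f) may depend on the signal structure. The equivalences remain true if only stationary structures are considered.*

That (a) implies the other statements is due to MTJ. Our contribution is the converses. They show that monotonicity and IIA, two of the axioms behind MTJ's log-linear rule, are implications of rationality only on transparent networks.

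To see why monotonicity fails, suppose that two neighbors bring good news. If their reports are equally strong, they may be repeating one signal from a common source. If one report is slightly weaker, it can reveal that they have separate evidence. The weaker report then supports the stronger conclusion.

The counterexamples use specially chosen signals. The next result shows that the failure of MTJ's conclusion does not depend on that choice.

PROPOSITION 2: *If the network is not transparent, there are an agent $i$ and a date $T\le D+2$ with the following properties.*

(a) *If $\ell^1_{jt}\ne\ell^0_{jt}$ for all $j$ and $t$, then $\mu_{iT}$ cannot both be lossless and be generated by a log-linear rule.*

(b) *Let $K=2$ and allow infinite signal spaces. If all log-likelihood ratios have densities, then $\mu_{iT}$ differs from the lossless belief almost surely.*

## 4. RECALL

MTJ's agents remember only the last period. We consider a much weaker restriction. Agent $i$'s beliefs have *recall $m$* if $\mu_{it}$ is a function of $t$, her signals at dates $t-m,\dots,t$, and the reports of $N_i$ at dates $t-m,\dots,t-1$. The function may be discontinuous and may depend on the signal structure. Since $i\in N_i$, the agent also retains her own recent beliefs to infinite precision.

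For a given pair of states, let $x_{jt}$ be the log-odds of $\mu_{jt}$ and $y_{jt}$ the log-likelihood ratio of $\omega_{jt}$. Both are zero for $t\le0$.

THEOREM 2: (a) *Suppose the network is transparent. There are integers $a_{ijh}$ and $b_{ih}$, depending only on the network, such that under every signal structure,*

$$x_{it}=y_{it}+\sum_{h=1}^{nD}\Big(b_{ih}\,y_{i,t-h}+\sum_{j\in N_i}a_{ijh}\,x_{j,t-h}\Big).\tag{1}$$

(b) *Suppose the network is undirected and not transparent. There is an agent $i$ with the following property. For every $m$ and every $\varepsilon>0$, there are a stationary signal structure, a date $T>m$, and two positive-probability histories of $i$'s observations such that:*

- *the histories agree in all of $i$'s signals and in all reports at dates $T-m,\dots,T-1$;*
- *$\mu_{iT}(1)<\varepsilon$ after one history and $\mu_{iT}(1)>1-\varepsilon$ after the other.*

COROLLARY 1: *An undirected network is transparent if and only if there is an $m$ such that Bayesian beliefs have recall $m$ under every stationary signal structure.*

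An agent's belief summarizes what she knows about the state. Part (b) shows that it need not summarize what she needs in order to interpret future reports.

The construction runs as follows. A distant agent $k$ receives a strong signal, and $i$'s neighbors receive signals that exactly offset it, so $i$ sees nothing. Because there are two gates, the signal is offset more than once. The excess returns to one gate as an echo. We time a new signal from $k$ to reach that gate together with the echo. The gate's experiment can offset their sum, but it cannot offset the new signal alone. A hidden chain of strong signals can therefore continue only if it has already started. Whether it could have started is visible to $i$ only in the first few periods.

Part (b) is a worst-case statement. The signal structure depends on $m$ and $\varepsilon$, and the two histories are rare.

## 5. COMPUTATION

A *coin structure* is a stationary structure in which each agent's signal is a list of conditionally independent binary signals with rational probabilities. The network and $\Theta$ are fixed. The input to an agent's problem consists of these probabilities and her observations.

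THEOREM 3: (a) *If the network is transparent, every agent can compute her belief exactly in polynomial time under coin structures.*

(b) *Otherwise, there are an agent $i$ and a date $T\le D+2$ such that computing $\mu_{iT}$ under coin structures is #P-hard. Moreover, for every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $\mu_{iT}(1)<\varepsilon$ from $\mu_{iT}(1)>1-\varepsilon$.*

Thus, unless P = NP, the transparent networks are exactly those on which this problem is tractable. Hardness requires neither a large society nor a long horizon: four agents on a cycle face it at date 3. The reduction does use signals with many components, and we make no hardness claim for signals given by explicit tables of outcomes.

The hard histories in Theorem 3 are unlikely. With more general signals, the difficulty is not confined to unlikely histories. Call a family of stationary structures indexed by $\lambda\in\mathbb N$ *efficient* if signals can be sampled, and their rational likelihoods evaluated, in expected time polynomial in $\lambda$. The algorithm of Theorem 3(a) applies to every such family.

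THEOREM 4: *Suppose that one-way permutations exist and that the network is not transparent. There are an agent $i$, a date $T\le D+2$, a constant $\delta>0$, and an efficient family with the following property. For every probabilistic polynomial-time algorithm that is given $i$'s observations, and all large $\lambda$, the output differs from $\mu_{iT}(1)$ by at least $\delta$ with probability at least $\delta$.*

## APPENDIX A: PROOFS

NOTATION: The *past* of a site is its cone with the site itself removed. The past of $(j,t)$ is $\bigcup_{l\in N_j}C(l,t-1)$. By induction, an agent's observations and belief depend only on the experiments and signals in her cone. Her *information set* is the set of realizations of those signals that are consistent with her observations. If the total likelihood ratios are constant on this set, her belief is lossless.

Unless stated otherwise, our constructions give every state other than 1 the likelihoods of state 0. A belief is then determined by its odds $\mu(1)/\mu(0)$. A *null* experiment has a single outcome.

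### *Proof of Proposition 1*

Every member of $N_i$ nearest to $k$ is a gate. Moreover,

$$\text{for each }j\in N_i\text{, some gate }a\text{ satisfies }d(j,k)=d(j,a)+d(a,k).\tag{2}$$

Indeed, among the members of $N_i$ that satisfy this equality, one nearest to $k$ is a gate. If $k\in N_i$, then $k$ is the only gate. If $k\neq i$, then $i$ is not a gate.

Suppose that all gates are unique, and fix $k$. For $l\ne k$, let $g(l)$ be the gate for $(l,k)$. The penultimate vertex of a shortest path from $k$ to $l$ is a gate, so it equals $g(l)$. Shortest paths from $k$ are therefore unique and form a tree with parent map $g$. By (2), every $j\in N_l$ is $g(l)$ or a descendant of $g(l)$.

Let $k\notin N_i$, put $p=g(i)\neq k$, and let $U$ be the set of strict descendants of $p$. We have shown that every edge entering $U$ from outside starts at $p$. Since $i\in U$ and $k\notin U$, every path from $k$ to $i$ contains $p$. Hence the network is transparent.

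Conversely, suppose that the network is transparent and some pair has two gates. Choose such a pair $(i,k)$ with $d(i,k)$ minimal. Then $k\notin N_i$, so by Menger's theorem some $v\ne i,k$ lies on every path from $k$ to $i$. A shortest path from $k$ to a gate $a$ avoids $i$ and extends to $i$ by one edge, so it contains $v$. It follows that $a$ is also a gate for $(i,v)$. Thus $(i,v)$ has two gates and $d(i,v)<d(i,k)$, a contradiction. *Q.E.D.*

### *The First Date of Confounding*

For each pair $(i,k)$ with at least two gates, list the gates' distances from $k$ in increasing order, with multiplicity. Let $\tau$ be the smallest second entry of any such list. Set $\tau=\infty$ if the network is transparent.

LEMMA A.1: *Under every signal structure, all beliefs at dates $t\le\tau+1$ are lossless.*

PROOF: Fix a pair of states and let $x^*_{jt}$ be the sum of the log-likelihood ratios over $C(j,t)$. Fix an agent $l$. For each agent $q$, let $g(q)$ be a nearest gate for $(l,q)$. For $a\in N_l$, define

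$$B_{at}=\sum_{q:\,g(q)=a}\ \sum_{s\le t-d(a,q)}y_{qs}.$$

At most one gate for $(l,q)$ is at distance less than $\tau$ from $q$. So if $j\in N_l$ and $d(j,q)<\tau$, then (2) gives $d(j,q)=d(j,g(q))+d(g(q),q)$. Together with the triangle inequality, this yields

$$x^*_{jt}=\sum_{a\in N_l}B_{a,\,t-d(j,a)}\qquad(j\in N_l,\ t\le\tau).\tag{3}$$

Also, $g(l)=l$, and $d(l,q)=1+d(g(q),q)$ for $q\neq l$. Hence

$$x^*_{l,t+1}=y_{l,t+1}+\sum_{a\in N_l}B_{at}.\tag{4}$$

The only term of date $t$ on the right side of (3) is $B_{jt}$. If all reports through date $t\le\tau$ are lossless, agent $l$ can therefore solve (3) recursively and evaluate (4), for every pair of states. Her belief at date $t+1$ is then lossless. *Q.E.D.*

When the network is not transparent, fix a pair $(i,k)$ attaining $\tau$ and set $T=\tau+2\le D+2$. Let $J$ be the set of its gates at distance at most $\tau$ from $k$, let $p$ be a nearest one, and put $r=|J|-1\ge1$. All members of $J\setminus\{p\}$ are at distance exactly $\tau$. The *special sites* are

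$$u_k=(k,1),\qquad u_a=(a,1+d(a,k))\quad(a\in J).$$

They all lie in $C(i,T)$. This notation applies to every proof below except that of Theorem 2.

LEMMA A.2: *If $j\in N_i$ and $t\le\tau+1$, then $C(j,t)$ contains either no special site, or $u_k$ and exactly one $u_a$ with $a\in J$.*

PROOF: A cone containing some $u_a$ contains $u_k$. If $C(j,t)$ contains $u_k$, then (2) shows that it contains some $u_a$. Suppose that it contains $u_a$ and $u_b$ for distinct $a,b\in J$. One of them, say $u_a$, has date $\tau+1$, so $(j,t)=u_a$. Then $d(a,b)+d(b,k)\le\tau=d(a,k)$, which is impossible because $a$ is a gate. *Q.E.D.*

Now consider a stationary structure in which agents outside $J\cup\{k,i\}$ have null experiments. Suppose that each agent in $J\cup\{k\}$ has a unique outcome of lowest likelihood ratio, her *baseline*. The *strength* of an outcome is its likelihood ratio divided by that of the baseline. Write $\rho_k$ and $\rho_a$ for the strengths at the special sites. A realization is *quiet* if all other signals of $J\cup\{k\}$ in $C(i,T)$ are baseline.

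LEMMA A.3: *At a quiet realization, $i$'s information set at date $T$ consists of the quiet realizations with the same signals of $i$ and the same products $\rho_k\rho_a$, $a\in J$. Her posterior odds are*

$$c\cdot\frac{\sum \pi\,\rho_k\prod_{a\in J}\rho_a}{\sum\pi}.\tag{5}$$

*The sums range over outcomes at the special sites with these products, and $\pi$ is their probability in state 0. The constant $c$ is the product of the baseline likelihood ratios in $C(i,T)$ and the likelihood ratios of $i$'s signals.*

PROOF: By Lemma A.1, the reports that $i$ has seen are lossless. After dividing out the baseline ratios and her own signals, she observes the product $R_{jt}$ of the strengths in $C(j,t)$, for $j\in N_i$ and $t\le\tau+1$. By Lemma A.2, two quiet realizations give the same $R$ exactly when they give the same products $\rho_k\rho_a$.

It remains to show that any realization with this $R$ is quiet. Strengths are at least 1, with equality only at the baseline. For $a\in J$, we have $R_{at}=1$ before the date of $u_a$, so $a$'s earlier signals are baseline. If $a\ne p$, she has no later signal in $C(i,T)$. Finally, $R_{pt}$ is constant from the date of $u_p$ onward, so all signals of $J\cup\{k\}$ that enter $p$'s cone later are baseline. Since $d(i,k)=1+d(p,k)$, these include the remaining signals of $p$ and $k$ in $C(i,T)$. Bayes' rule now gives (5). *Q.E.D.*

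### *Proof of Theorem 1*

Assume (a). Lemma A.1 gives (b). Equations (3) and (4) define a log-linear rule that depends only on the network and puts weight 1 on each latest report. This gives (c)–(f).

Now suppose that (a) fails. We give stationary counterexamples in which $i$'s experiment is null. All realizations considered are quiet.

*Failure of (b), (c), and (d).* Give each agent in $J\cup\{k\}$ three outcomes, with probabilities $(2\eta,1-3\eta,\eta)$ in state 0 and $(\eta,1-3\eta,2\eta)$ in state 1, where $0<\eta<1/3$. The strengths are $1,2,4$.

Consider the history in which all products $\rho_k\rho_a$ equal 2. Either $\rho_k=2$ and every $\rho_a=1$, or $\rho_k=1$ and every $\rho_a=2$. By (5), $i$'s odds are

$$c\,\frac{2+2^{r+1}w}{1+w},\qquad w=\Big(\frac{1-3\eta}{2\eta}\Big)^r.\tag{6}$$

This lies strictly between the two lossless values, so (b) fails. It varies with $\eta$ while the reports and $c$ do not, so (c) fails.

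Next consider the histories in which all products equal $2^h$, for $h\in\{0,1,4\}$. Every reported log-odds is affine in $h$. The posterior odds are $c$ for $h=0$ and $c\,4^{r+2}$ for $h=4$. A log-linear rule would therefore give $c\,2^{(r+2)/2}$ for $h=1$. This equals (6) for at most one $\eta$, so (d) fails.

*Failure of (e).* Fix $j\in J\setminus\{p\}$. Give $j$ a binary experiment with strengths $\{1,2\}$. Give $k$ and the other members of $J$ binary experiments with strengths $\{1,4\}$. The product $\rho_k\rho_j$ reveals $\rho_k$, so $i$ can identify each quiet realization.

Compare the realization with $\rho_k=4$ and all $\rho_a=1$ to the one with $\rho_k=1$, $\rho_j=2$, and all other $\rho_a=4$. Since $u_j$ has date $\tau+1$, the histories differ only in $j$'s latest report, which is higher in the first. Yet $i$'s odds are $4c$ in the first and $2\cdot4^rc\ge8c$ in the second.

*Failure of (f).* Give each agent in $J\cup\{k\}$ a binary experiment with strengths $\{1,2\}$ for state 1 against state 0. Let $k$'s experiment, and no other, also distinguish state 2 from state 0. Then $p$'s reports reveal $k$'s first signal.

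The two realizations with all products equal to 2 give identical reports conditional on $\{0,1\}$. Agent $i$ can nevertheless tell them apart, and her odds of state 1 against state 0 are $2c$ and $2^{r+1}c$. This violates IIA. *Q.E.D.*

### *Proof of Proposition 2*

Fix all signals outside the special sites. Let $y_k$ and $y_a$ be the log-likelihood ratios of state 1 against state 0 at the special sites. By Lemmas A.1 and A.2, each log-odds that $i$ observes is either a constant or a constant plus one sum $y_k+y_a$. Her lossless log-odds are a constant plus

$$y_k+\sum_{a\in J}y_a=\sum_{a\in J}(y_k+y_a)-r\,y_k.\tag{7}$$

A log-linear rule returns a constant plus $\sum_a w_a(y_k+y_a)$. In part (a), each variable takes at least two values, and all combinations are possible. Agreement with (7) would require both $w_a=1$ for all $a$ and $\sum_aw_a=1$, which is impossible.

For part (b), note that Lemma A.1 does not use finiteness of the signal spaces. The variables have a joint density, so $y_k$ has no atoms conditional on the sums $y_k+y_a$. Hence (7) equals any given function of those sums with probability zero. *Q.E.D.*

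### *Proof of Theorem 2*

#### *Proof of Part (a)*

Apply (3) with $l=i$ and $\tau=\infty$, and pass to formal power series in the lag variable $z$. Then $x=ZB$, where $Z=(z^{d(j,a)})_{j,a\in N_i}$. Matrices of this form also define the magnitude of a graph (Leinster (2019)). Since $B_i=y_i/(1-z)$,

$$\sum_{j\in N_i}(\operatorname{adj}Z)_{ij}\,x_j=\frac{\det Z}{1-z}\,y_i.$$

The matrix $Z(1)$ is singular, so the fraction is a polynomial with integer coefficients. All degrees are at most $nD$, and $Z(0)=I$. Comparing coefficients of $z^t$ gives (1). *Q.E.D.*

#### *Proof of Part (b)*

We first choose a pair $(i,k)$, then construct two time-dependent structures, and finally embed both in one stationary structure.

Given $(i,k)$, put $M=N_i\setminus\{i\}$. The *gate sites* of a site $(k,s)$ are the sites $(b,s+d(b,k))$, where $b$ is a gate.

LEMMA A.4: *In an undirected, non-transparent network, there is a pair $(i,k)$ with a nearest gate $p$ and a second-nearest gate $a\neq p$, at distances $d_0\le d_1$ from $k$, and an integer $e>d_1$, such that:*

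(i) *either $e=d_0+1$ and $p\in N_a$, or $e=d_0+2$;*

(ii) *for $b\in M$ and $t<s+e$, the cone $C(b,t)$ contains at most one gate site of $(k,s)$.*

PROOF: If some pair has two adjacent nearest gates, take them as $p$ and $a$, and let $e=d_0+1$. No gate site is dated before $s+d_0$, so (ii) holds.

Otherwise, no two nonadjacent agents have two adjacent common neighbors. Take any pair $(i,k)$ with two gates and let $e=d_0+2$. Every gate is within distance $d_0+1$ of $k$, because every member of $M\setminus\{p\}$ can be reached in $d_0+2$ steps through $p$ and $i$. Hence $e>d_1$.

For (ii), only $t=s+d_0+1$ needs checking. Nearest gates are pairwise nonadjacent. No $b\in M$ is adjacent to two of them, since $b$ and $i$ would be adjacent common neighbors of the two. So $C(b,t)$ contains at most one gate site of date $s+d_0$. The only other possible gate site is $(b,t)$ itself. In that case $b$ is a gate at distance $d_0+1$, and she is adjacent to no nearest gate. *Q.E.D.*

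Fix these objects for the rest of the proof. We identify an outcome with its log-likelihood ratio and a report with its log-odds.

For $c\ne0$, let $E(c)$ be the experiment with outcomes $y\in\{-c,0,c\}$, whose probabilities are proportional to $e^{y/2}$ in state 1 and to $e^{-y/2}$ in state 0. Let $E(0)$ be null. When all experiments have this form, an agent with information set $I$ has log-odds

$$\log\sum_I \exp(Y/2)-\log\sum_I \exp(-Y/2),$$

where $Y$ is the sum of the signals in her cone, or in her past for the interim belief. This has two consequences.

- **Symmetry.** Negating all signals negates all reports. An agent who has observed only zeros therefore has log-odds zero.
- **Midrange.** Her log-odds are within $\log|I|$ of $\frac12(\max_IY+\min_IY)$.

Let $s_h=2+(h-1)(e-d_1)$. For positive $\alpha_1,\dots,\alpha_q$, define a structure $\Sigma_q$ and a *masked realization*, recursively in time, as follows.

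- At date $s_h$, for $h\le q$, agent $k$ has experiment $E(\alpha_h)$ and outcome $\alpha_h$.
- At each date $t$, each $b\in M$ has experiment $E(c_{bt})$ and outcome $-c_{bt}$, where $c_{bt}$ is her interim log-odds in the masked realization.
- All other experiments are null.

In the masked realization, all reports of $M$ are zero. By symmetry, so are those of $i$.

Let $\Sigma'_q$ be obtained from $\Sigma_q$ by exchanging $k$'s experiments at dates 1 and 2, leaving every other experiment unchanged.

LEMMA A.5: *Fix $\alpha_1,\dots,\alpha_{q-1}$, and put $\alpha=\alpha_q$, $s=s_q$, and $u=(k,s)$. The following hold for all large $\alpha$, where $O(1)$ is bounded as $\alpha\to\infty$.*

(i) *At a gate site of $u$, the interim log-odds equal the signal at $u$ plus the interim log-odds that would obtain if the experiment at $u$ were null. This holds under both $\Sigma_q$ and, for $q\geq 2$, $\Sigma'_q$. In particular, the experiment at a gate site is $E(\alpha+O(1))$.*

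(ii) *At every other site of $M$ dated before $s+e$, we have $c_{bt}=O(1)$.*

(iii) *In the masked realization of $\Sigma_q$, agent $a$'s interim log-odds at date $s+e$ are nonzero.*

PROOF: (i) By the definition of a gate, no site of $M$ in the past of a gate site has $u$ in its cone. So the experiment at $u$ is the only one in this past that depends on $\alpha$. Take $\alpha$ larger than twice the absolute value of every report that can occur there when that experiment is null.

We argue by induction on the date. An agent whose past contains $u$ sees a report shifted by the signal at $u$. From its size she recovers that signal, and hence all the unshifted reports. The signal at $u$ is conditionally independent of her unshifted information, so it adds to her log-odds.

(ii) For a given site, let $\nu$ be the sum of the signs, in $\{-1,0,1\}$, of the signals in its past that are located at $u$ or at gate sites of $u$. Consider the sites dated before $s+e$ whose cones contain at most one gate site. We show by induction on the date that their interim log-odds are $\nu\alpha+O(1)$ in every realization, and that (ii) holds for them.

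By the induction hypothesis and (i), the signals in the past sum to $\nu\alpha+O(1)$. If the past does not contain $u$, then $\nu=0$. Otherwise, the agent sees a report whose cone contains $u$ and also the gate site in her past, if there is one. That report equals $\nu\alpha+O(1)$. In both cases she knows $\nu$, so her interim log-odds are $\nu\alpha+O(1)$.

Now take a site of $M$ that is not a gate site. By (2), its past contains a gate site whenever it contains $u$. Thus $\nu=0$ in the masked realization, and $c_{bt}=O(1)$. Lemma A.4(ii) shows that this covers all the sites in (ii).

It follows that, for every site dated at most $s+e$, the signals in its past sum to

$$Y=\nu\alpha+O(1).\tag{8}$$

(iii) The past of $(a,s+e)$ contains $u$ and some number $g\ge2$ of gate sites, including those of $a$ and $p$. The masked realization has $\nu=1-g$. Agent $a$ knows that her own gate signal is negative. Hence $\nu\le g-1$ on her information set, with equality only if the signals at $u$ and at all the other $g-1$ gate sites are positive.

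We exclude this case. In it, $p$ reports $2\alpha+O(1)$ at date $s+d_0$. If $e=d_0+1$, agent $a$ would have seen this report, whereas she saw zero.

If $e=d_0+2$, consider agent $i$ at date $s+d_0+1$. The report of $p$ tells her that the signal at $u$ is positive. The reports of the nearest gates then reveal the signs at all gate sites in her past. So she knows her value of $\nu$. This value is at least 1, because the signs at $u$ and at $p$'s gate site are positive and only $a$'s can be negative. By (8), her report is nonzero. Agent $a$ observes $i$ and saw zero, so this case is excluded as well.

On $a$'s information set, therefore, $\max\nu\le g-2$ and $\min\nu\le1-g$. The size of this set is bounded independently of $\alpha$. By (8) and the midrange estimate, her interim log-odds are at most $-\alpha/2+O(1)$. *Q.E.D.*

Choose $q\ge2$ so that $T=s_q+d_1+1$ satisfies $T-m\ge D+2$. Choose $\alpha_1,\dots,\alpha_q$ successively, each large enough for Lemma A.5. Later choices do not affect the cone of $(a,s_h+d_1)$. Since $s_h+d_1=s_{h-1}+e$, parts (i) and (iii) give

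$$c_{a,\,s_h+d_1}=\alpha_h+\xi_h>0,\qquad \xi_h\ne0\qquad(2\le h\le q),\tag{9}$$

where $\xi_h$ does not depend on $\alpha_h$.

Write $\alpha=\alpha_q$ and make two final changes to both $\Sigma_q$ and $\Sigma'_q$.

- At $(a,T-1)$, use an experiment with outcomes $0$, $-(\alpha+\xi_q)$, and $2\alpha$, in which outcome 0 has a small probability $\eta$.
- At $(i,T)$, use $E(\alpha/2)$.

Consider the history in which all reports of $N_i$ through date $T-1$ are zero and $i$'s last signal is $\alpha/2$. It has positive probability under both structures.

*Beliefs under $\Sigma_q$.* By Lemma A.5(i), outcome $2\alpha$ at $(a,T-1)$ is inconsistent with a zero report. Outcome $-(\alpha+\xi_q)$ is consistent, as the masked realization shows. It forces the signal at $(k,s_q)$ to be positive. Zero reports then force negative signals at all gate sites of $(k,s_q)$ dated at most $T-1$, and there are at least two of these. By (8), all such realizations have $Y\le-\alpha+O(1)$. They carry all the conditional probability in both states as $\eta\to0$. For small $\eta$, therefore,

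$$x_{iT}\le-\alpha/2+O(1).\tag{10}$$

*Beliefs under $\Sigma'_q$.* We claim that the history forces all signals in the past of $(i,T)$ to be zero. First note that if all of $k$'s signals in the cone of a site of $M$ are zero, then zero reports force all signals in that cone to be zero. This follows from symmetry by induction on the date.

The signal at $(k,1)$ is the only informative one in $C(p,1+d_0)$. It therefore equals $p$'s report at that date, which is zero. Now let $h\ge2$ and suppose that $k$'s signals before $s_h$ are zero. The preceding observation applies to every site of $M$ in the past of $(a,s_h+d_1)$. By Lemma A.5(i), agent $a$'s interim log-odds there equal $k$'s signal at $s_h$, which lies in $\{0,\pm\alpha_h\}$. By (9), no outcome of $a$'s experiment offsets $\pm\alpha_h$. So this signal is zero as well.

The claim follows, and it gives

$$x_{iT}=\alpha/2.\tag{11}$$

It remains to make the structure stationary. The next lemma uses the familiar idea that generic posteriors reveal private information (Geanakoplos and Polemarchakis (1982)).

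LEMMA A.6: *Take a finite menu of at least two experiments. There is a stationary structure in which each signal consists of a tag, naming an experiment on the menu, and an outcome of that experiment, with the following property. Each agent's odds equal her odds under the time-dependent structure named by the tags, multiplied by the likelihood ratios of the tags in her cone. These ratios can be taken arbitrarily close to 1.*

PROOF: Let $\mathbb F$ be the countable field generated by the probabilities on the menu. For each agent $l$ and tag $v$, choose $\gamma_{lv}$ close to 1, with all these numbers algebraically independent over $\mathbb F$. For each $l$, choose some above 1 and some below. There is then a full-support distribution of tags in state 0 under which $\gamma_{lv}$ has mean 1. Multiplying it by $\gamma_{lv}$ defines the distribution in state 1.

We show by induction that an agent's information consists of the tags in her cone and the information she would have under the structure they name. This implies the formula for her odds.

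By the induction hypothesis, each report she sees has odds equal to a monomial in the $\gamma_{lv}$ times a nonzero element of $\mathbb F$. Algebraic independence makes this factorization unique. Successive cones of a neighbor differ by at most one site per agent, so successive monomials reveal each tag. She thus learns exactly the tags in her cone, her own outcomes, and the reports with the monomials divided out. *Q.E.D.*

Apply the lemma to the experiments used through date $T$. Let the tags name $\Sigma_q$ in one history and $\Sigma'_q$ in the other. The two assignments differ only by an exchange of $k$'s first two tags. The products of tag ratios over each cone therefore agree from date $D+2$ onward. Hence the histories agree in all of $i$'s signals and in all reports at dates $T-m,\dots,T-1$.

Take $\alpha$ large, then $\eta$ small, and then the tag ratios close to 1. By (10) and (11), $\mu_{iT}(1)<\varepsilon$ after the first history and $\mu_{iT}(1)>1-\varepsilon$ after the second. *Q.E.D.*

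### *Proof of Theorem 3*

#### *Proof of Part (a)*

Use (3) and (4) in multiplicative form. Each $\exp(B_{at})$ is a product of at most $nt$ likelihood ratios, so it has polynomial bit length. The number of arithmetic operations is also polynomial. *Q.E.D.*

#### *Proof of Part (b)*

Let $\mathcal S$ be a family of subsets of a finite set $U$, all of the same size. An *exact cover* is a subfamily that partitions $U$. Deciding whether one exists is NP-complete for sets of size three (Garey and Johnson (1979)). Counting them is #P-hard for sets of size two, where they are perfect matchings (Valiant (1979)). We may assume that the common size divides $|U|$. Let $q$ be the quotient and $H$ the number of exact covers.

Assign the first $|U|$ primes to the elements of $U$, and let $W$ be their product. For $S\in\mathcal S$, let $W_S$ be the product of the primes assigned to $S$.

A $(\kappa,\rho)$-*coin* has odds of heads $\kappa$ in state 0 and $\kappa\rho$ in state 1. Its likelihood ratio is $(1+\kappa)/(1+\kappa\rho)$ for tails and $\rho$ times this for heads. Put $\kappa=1/\big(2(|\mathcal S|+n)TW^2\big)$. In every period:

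- agent $p$ has one $(\kappa,W_S^2)$-coin for each $S\in\mathcal S$;
- each other member of $J$ has a $(\kappa,W^2)$-coin;
- agent $k$ has a $(\kappa^{q+r},W^2)$-coin;
- agent $i$ has a $(\kappa,W^{-3})$-coin.

Consider the history generated by heads at $(k,1)$ and $(i,T)$ and tails everywhere else. By Lemma A.1, it can be written down in polynomial time. All products $\rho_k\rho_a$ equal $W^2$.

By Lemma A.3 and unique factorization, there are exactly $H$ other explanations. In each, $k$ sees tails, the other $r$ members of $J$ see heads, and $p$'s heads form an exact cover. All $H+1$ explanations have the same probability in state 0, namely $\kappa^{q+r}$ times that of all tails at the special sites. By (5),

$$\frac{\mu_{iT}(1)}{\mu_{iT}(0)}=c_0\,\frac{W^{-1}+HW^{2r-1}}{1+H},\tag{12}$$

where $c_0$ is the product of the tails ratios over all coins in $C(i,T)$. The choice of $\kappa$ gives $c_0\in[1/2,2]$.

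The exact value of (12) determines $H$, which proves #P-hardness. Moreover, (12) is at most $2/W$ if $H=0$ and at least $W/4$ if $H\ge1$. Since $W\ge2^{|U|}$, the two cases give $\mu_{iT}(1)<\varepsilon$ and $\mu_{iT}(1)>1-\varepsilon$ once $|U|$ exceeds a constant. *Q.E.D.*

### *Proof of Theorem 4*

If one-way permutations exist, there is a polynomial-time *bit commitment* $\operatorname{Com}(b,z)$, with $b\in\{0,1\}$ and $z\in\{0,1\}^\lambda$, that has two properties (Goldreich (2001, Section 4.4.1)). Its ranges for $b=0$ and $b=1$ are disjoint. For uniform $z$, no probabilistic polynomial-time algorithm distinguishes the two values of $b$ with non-negligible advantage. Encode its output injectively as a dyadic rational $v\in(0,1/4]$.

Give each agent in $J\cup\{k\}$ a binary signal $b$ that equals 1 with probability $1/3$ in state 0 and $2/3$ in state 1. Its strengths are $\{1,4\}$. Agent $k$'s signal also contains a uniform string $z$ and a sign $\sigma$. Given $(b,z)$, the sign has probability $1/2$ in state 0 and $(1+\sigma v)/2$ in state 1, where $v$ encodes $\operatorname{Com}(b,z)$. All other experiments are null. This family is efficient.

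By Lemma A.1, the reports that $i$ sees before date $T$ are lossless. The ratio of two successive reported odds is a known constant, times a power of 4, times at most one factor $1+\sigma v\in[3/4,5/4]$. These components can be separated. Thus $i$ observes exactly the products $R_{jt}$ from the proof of Lemma A.3, together with the pair $(\sigma,v)$ for each of $k$'s signals in her cone.

Let $F_1$ be the event that the binary signals are quiet with $\rho_k=4$ and all $\rho_a=1$. Let $F_0$ be the event that they are quiet with $\rho_k=1$ and all $\rho_a=4$. In state 0, both events have positive probabilities independent of $\lambda$, and they give the same $R$.

The first commitment determines $\rho_k$, so the Bayesian belief is lossless on both events. The observations therefore give two efficiently computable candidates for $\mu_{iT}(1)$, one correct on $F_0$ and the other on $F_1$. Their odds differ by a factor of $4^r$ and lie in a compact subset of $(0,\infty)$ independent of $\lambda$. The candidates thus differ by at least a constant $2\delta_0>0$.

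Given a commitment to an unknown bit $b$, one can efficiently sample $i$'s observations conditional on $\theta=0$ and $F_b$. Use the given commitment for $k$'s first signal, fresh commitments to 0 for her later signals, and uniform signs. An algorithm whose error is below $\delta_0$ with probability at least $2/3$ under both conditional distributions would identify $b$ with probability at least $2/3$. This is impossible for large $\lambda$. Its error is therefore at least $\delta_0$ with probability at least $\frac13\min_b\mathbb P(\theta=0,F_b)$. Let $\delta$ be the smaller of these two constants. *Q.E.D.*
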